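\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\indep}{\perp\mkern-9.5mu\perp}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Reg}{Reg}

\title{\bf Identification of Optimal Treatment Policies under Unknown Measurement Error and Logistic Treatment Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
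Treatment policies are often learned from records in which a confounder appears only through one error-prone measurement. When the measurement mechanism is unknown, the conditional average treatment effect (CATE) is in general not identified, and existing methods rely on bounds, priors, further proxies, or restrictions on the outcome. We show that a logistic treatment model can take their place. Suppose that the log-odds of treatment is the sum of a real-valued latent confounder and an unknown function of the covariates, and that the measurement is non-differential and complete. Under a common support condition, we prove that the measurement mechanism, the CATE, and the optimal policy are point identified whenever the covariates vary the distribution of the measurement and the probability of treatment continuously and separately. The confounder may have any distribution, the error need not be additive, and every covariate may affect the outcome. The proof continues two candidate models into the complex plane and compares them along a Brownian path. The same statement is false for the probit link. For a categorical confounder, we also give a necessary and sufficient condition for identifying the mechanism, a closed-form root-$n$ estimator, and a regret bound for the resulting policy.
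\end{abstract}

\section{Introduction}\label{sec:intro}

A personalized treatment policy uses the recorded features of a unit to decide whether it should be treated. The best policy treats exactly when the conditional average treatment effect (CATE) is positive. In observational data, past decisions often depended on a feature $U$, such as the severity of a disease, for which the records contain only a noisy measurement $W$. Adjusting for $W$ in place of $U$ leaves residual confounding and can reverse the sign of the CATE.

\citet{liu2026} study this problem when $U$ and $W$ are categorical and the measurement mechanism, that is, the law of $W$ given $U$, is unknown. They show that the CATE is not identified, and that even a one-parameter mechanism is not locally identified. They therefore base their policies on bounds and posterior quantiles. The obstacle is a basic one. If nothing is assumed about treatment or outcome, the hypothesis $U=W$ always fits the data. No sample can then refute the policy that ignores the measurement error.

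In this paper, we show that the obstacle is removed by the treatment model
\begin{equation}\label{eq:logit}
\logit P(A=1\mid U,X)=s(X)+U .
\end{equation}
Here $A$ is the treatment, $X$ is the vector of covariates, $s$ is an unknown measurable function, and $U$ is measured on the log-odds scale. This model includes ordinary logistic regression without interactions between $U$ and $X$. As in \citet{liu2026}, the measurement mechanism is the same at all covariate values, and this invariance drives our result. Within one covariate stratum, a logistic model with a noisy measurement can be indistinguishable from a logistic model with a perfect one. We prove that two distinct complete mechanisms can imitate each other in this way for at most countably many distributions of $U$. Continuous variation in the covariates therefore identifies the mechanism, and with it the optimal policy. We need no second proxy, no covariate excluded from the outcome, no large support, and no smoothness.

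Section~\ref{sec:problem} describes the model. Section~\ref{sec:main} gives the main theorem and shows that it fails for the probit link, or when either kind of covariate variation is absent. Section~\ref{sec:linear} derives linear identifying equations for other covariate designs, including an exact criterion for categorical confounders. Section~\ref{sec:policy} constructs policies and bounds their regret, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Related Work}

One measurement of a confounder identifies causal effects if its mechanism is known and complete \citep{kuroki2014,vollmer2026}. When the mechanism is unknown, proximal causal inference uses two proxies \citep{miao2018,cui2024}, also for policy learning \citep{qi2024}, and \citet{saha2026} use three. Single-proxy methods for an unknown mechanism give bounds \citep{ghassami2023,liu2026}, take the confounder to be the untreated potential outcome \citep{park2024}, or require a deterministic outcome \citep{xu2023}. Our main theorem keeps the completeness condition of \citet{vollmer2026} and replaces knowledge of the mechanism with \eqref{eq:logit} and variation in the covariates.

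In the errors-in-variables literature, \citet{hu2008} and \citet{huschennach2008} identify nonclassical mechanisms by an eigendecomposition, using an instrument that is complete for $U$. Their argument would apply within a level set of $s$ if the level sets were known and $X$ were complete for $U$ on them. We assume neither. \citet{benmoshe2017} use a covariate that is related to the latent regressor but not to its error, for additive regressions with additive error. \citet{kasahara2019} use such a covariate, together with an instrument, for a binary regressor. \citet{chen2009} and \citet{hu2022} allow nonclassical error without side information, but need an independent additive regression error, which a binary response does not have. \citet{kuchenhoff1995} proves identification of logistic regression under normality assumptions.

Recovering a mixing distribution by varying a known index is a standard device \citep{lewbel2000,fox2012}, and it is the last step of our proof. The difficulty here is that the index $s$ is unknown. A similar difficulty arises in mixed proportional hazard models, where it is resolved by covariates independent of the frailty and a moment condition \citep{elbers1982,ridder1990}. Our argument instead uses the dependence between $U$ and $X$. Its tools from potential theory are classical, but we are not aware of an earlier use of them for this purpose.

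\section{Problem Description}\label{sec:problem}

We observe $n$ independent copies of $(X,W,A,Y)$. The treatment $A$ is binary, and $X$ and $W$ take values in standard Borel spaces $\mathcal X$ and $\mathcal W$. The potential outcomes $Y^{(0)}$ and $Y^{(1)}$ are bounded, with larger values preferred. The confounder $U$ is unobserved. It is real-valued except in Section~\ref{sec:vector}.

\subsection{Treatment Regimes}

A regime is a measurable map $d:\mathcal X\times\mathcal W\to\{0,1\}$, and $Y^{(d)}$ denotes the outcome under it.

\begin{definition}[Optimal regime]
Let $\tau(x,w):=\E[Y^{(1)}-Y^{(0)}\mid X=x,W=w]$. The optimal regime is $d_{\rm opt}:=\mathbf 1\{\tau>0\}$, and the regret of a regime $d$ is $\Reg(d):=\E[Y^{(d_{\rm opt})}]-\E[Y^{(d)}]$.
\end{definition}

This is the $(X,W)$-optimal regime of \citet{liu2026}.

\subsection{Latent Confounding and the Measurement Mechanism}

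Write $K(\cdot\mid u):=P(W\in\cdot\mid U=u)$ for the measurement mechanism and $P_U$ for the law of $U$. For a finite signed or complex measure $\nu$, put $K\nu:=\int K(\cdot\mid u)\,\nu(du)$.

\begin{assumption}[Latent unconfoundedness and consistency]\label{a:unconf}
$Y^{(a)}\indep A\mid\{U,X\}$ for $a=0,1$, and $Y=Y^{(A)}$.
\end{assumption}

\begin{assumption}[Non-differential measurement]\label{a:nondiff}
$W\indep\{Y^{(a)},A,X\}\mid U$ for $a=0,1$.
\end{assumption}

\begin{assumption}[Common support]\label{a:support}
Almost surely, $P(U\in\cdot\mid X)$ and $P_U$ have the same null sets.
\end{assumption}

\begin{assumption}[Completeness]\label{a:complete}
If $\E|f(U)|<\infty$ and $\E[f(U)\mid W]=0$ almost surely, then $f(U)=0$ almost surely. Equivalently, $K\nu=0$ and $\nu\ll P_U$ imply $\nu=0$.
\end{assumption}

\begin{assumption}[Logistic assignment]\label{a:logit}
Equation \eqref{eq:logit} holds for some measurable $s:\mathcal X\to\R$.
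\end{assumption}

\begin{remark}
For categorical variables, Assumption~\ref{a:complete} says that the measurement matrix is left-invertible, as in \citet{liu2026}. It also holds when $W$ is an injective function of $U$ plus independent noise whose characteristic function has no zeros. The unit coefficient in \eqref{eq:logit} is a normalization. If a latent state enters the log-odds through an unknown injective function, we take $U$ to be the value of that function.
\end{remark}

\section{Identification under Unrestricted Measurement Mechanisms}\label{sec:main}

\subsection{The Identification Theorem}

Our last assumption concerns only the observed law of $(X,W,A)$.

\begin{assumption}[Covariate variation]\label{a:var}
There is a statistic $R=\rho(X)$, with values in a standard Borel space, such that
\begin{itemize}
\item[(1)] $W\indep X\mid R$;
\item[(2)] the random measure $P(W\in\cdot\mid R)$ equals any fixed measure with probability zero;
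\item[(3)] almost surely, the conditional distribution of $P(A=1\mid X)$ given $R$ is continuous.
\end{itemize}
\end{assumption}

Thus the law of $W$ changes across the strata of $R$, and the probability of treatment changes within them. For example, let $X$ have a Lebesgue density in dimension at least two. Suppose that the law of $U$ given $X$ is an injective function of $\eta^\top X$, and that $s(X)=\theta^\top X$ with $\theta$ and $\eta$ linearly independent. Then Assumption~\ref{a:var} holds with $R=\eta^\top X$. All coordinates of $\theta$ and $\eta$ may be nonzero, and the support of $X$ may be arbitrarily small.

\begin{theorem}\label{thm:main}
Suppose that two models satisfy Assumptions~\ref{a:unconf}--\ref{a:logit} and induce the same law of $(X,W,A,Y)$, and that this law satisfies Assumption~\ref{a:var}. Then, after a constant is added to the confounder of one model, they induce the same law of $(U,X,W,A,Y)$. In particular, $K$ and $s$ are identified up to this shift, and the laws of $(Y^{(a)},X,W)$, the CATE $\tau$, and the regime $d_{\rm opt}$ are point identified.
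\end{theorem}

\begin{remark}
The theorem does not require knowing whether $U$ is discrete or continuous, or how many values it takes. The proof recovers $K$ from the law of $(X,W,A)$ alone, so the dependence of the outcome on $(U,X,A)$ is unrestricted.
\end{remark}

\subsection{Outline of the Argument}

Let $\nu_r$ be the law of $V=e^U$ given $R=r$, and index the mechanism by $v=e^u$. For $x$ in stratum $r$,
\begin{equation}\label{eq:G}
P(W\in\cdot,A=1\mid X=x)=G_r\big(-e^{-s(x)}\big),\qquad
G_r(z):=\int K(\cdot\mid v)\,\frac{v}{v-z}\,\nu_r(dv).
\end{equation}
If $s$ were known, Stieltjes inversion would recover $K$. Since $s$ is unknown, the data reveal the curve $G_r$ but not its parameterization. A second model, marked with tildes, satisfies $G_r=\wt G_r\circ\varphi_r$ for some function $\varphi_r$, which may change with $r$. It suffices to show that $\varphi_r$ is linear for one $r$.

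Both curves extend holomorphically to the upper half-plane. If $\varphi_r$ is not linear, then part of the boundary of one extended curve lies in the interior of the other. Boundary values of $\im\wt G_r$ are proportional to single measurement distributions $\wt K(\cdot\mid v)$. Interior values of $\im G_r$ are mixtures of the distributions $K(\cdot\mid v)$, with weights that involve $\nu_r$. A Brownian motion argument shows that the two agree for a set of $v$ of positive measure. Because the mechanisms do not depend on $r$, different strata must use essentially disjoint sets of $v$. There can be only countably many such sets.

\subsection{Non-Identification under Weaker Conditions}

The next result shows that the link and both kinds of variation matter.

\begin{proposition}\label{prop:sharp}
Make any one of the following changes to the hypotheses of Theorem~\ref{thm:main}:
\begin{itemize}
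\item[(a)] replace the logit link in \eqref{eq:logit} with the probit link;
\item[(b)] drop Assumption~\ref{a:var}(3);
\item[(c)] drop Assumption~\ref{a:var}(2).
\end{itemize}
Then, for every $\epsilon>0$, there are two models that satisfy the modified hypotheses, have the same observed law, and have optimal regimes that disagree with probability at least $1-\epsilon$.
\end{proposition}

The examples use known closure properties: the probit-normal calculation of \citet{carroll1984}, normal discriminant analysis, and the bridge distribution of \citet{wang2003}. Part (c) shows that a nonlinear $\varphi_r$ does occur in a single stratum.

\section{Identification through Linear Equations}\label{sec:linear}

This section does not use Assumption~\ref{a:var}. We instead eliminate $s(x)$ by comparing treated and untreated units with the same covariates, in the spirit of conditional logistic regression \citep{chamberlain1980}.

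\subsection{Vector-Valued Confounders}\label{sec:vector}

Let $U$ take values in any standard Borel space, and suppose that
\begin{equation}\label{eq:logitgen}
\logit P(A=1\mid U,X)=s(X)+\gamma(U)
\end{equation}
with $s$ and $\gamma$ unknown. For a function $h$ of $W$, write $\bar h(U):=\E[h(W)\mid U]$.

\begin{assumption}[Pairwise completeness]\label{a:pair}
Given $X$, draw $U_1$ and $U_2$ independently from $P(U\in\cdot\mid A=0,X)$. If $f$ is symmetric, $\E[|f(U_1,U_2)|\mid X]<\infty$, and $\E[f(U_1,U_2)\mid X]=0$ almost surely, then $f(U_1,U_2)=0$ almost surely.
\end{assumption}

\begin{theorem}\label{thm:bridge}
Suppose that \eqref{eq:logitgen} and Assumptions~\ref{a:unconf}--\ref{a:support} and \ref{a:pair} hold. Let $h$ be bounded, with $\bar h(U)$ not almost surely constant. Let $q_0,q_1$ satisfy $\E[|q_j(W)|\mid A=0,X]<\infty$. Then
\begin{equation}\label{eq:bridge}
\E[q_1(W)\mid A=0,X]=\E[h(W)\mid A=1,X]\;\E[q_0(W)\mid A=0,X]
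\end{equation}
holds almost surely if and only if $\bar q_0=\lambda e^{\gamma}$ and $\bar q_1=\lambda e^{\gamma}\bar h$ for a constant $\lambda$. For any solution with $\E[q_0(W)\mid A=0,X]\not\equiv0$,
\begin{equation}\label{eq:bridgeid}
\E[h(W)Y^{(0)}\mid A=1,X]=\frac{\E[q_1(W)Y\mid A=0,X]}{\E[q_0(W)\mid A=0,X]}.
\end{equation}
\end{theorem}

Up to a factor depending on $X$, the function $q_0$ is a treatment bridge function in the sense of \citet{cui2024}, obtained here without a second proxy. Exchanging the two arms gives the analogous result for $Y^{(1)}$. Hence $\tau$ is identified if such solutions exist, in both arms, for a class of functions $h$ that determines finite signed measures on $\mathcal W$.

\begin{remark}
Assumption~\ref{a:pair} holds if $U$ given $(A=0,X)$ is multivariate normal and its mean and covariance, as functions of $X$, have a joint Lebesgue density. Indeed, the statistic $(U_1+U_2,\,U_1U_1^\top+U_2U_2^\top)$ is then complete and determines the unordered pair. If also $\gamma(u)=b^\top u$ and $W=U+N(0,\Sigma)$, then $q_0(w)=e^{b^\top w}$ and $q_1(w)=e^{b^\top w}h(w-\Sigma b)$ solve \eqref{eq:bridge}.
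\end{remark}

\subsection{Categorical Confounders}\label{sec:cat}

Now let $U$ take values $u_1<\dots<u_k$ with $k\ge2$, let $\mathcal W=\{1,\dots,k\}$, and let $M_{wj}:=P(W=w\mid U=u_j)$. Let $J_a\in\R^k$ have entries $\mathbf 1\{A=a,W=w\}$, and define the observed regressions
\[
p_a(x):=\E[J_a\mid X=x],\qquad y_a(x):=\E[YJ_a\mid X=x].
\]
The vector $M^{-1}p_a(x)$ has entries $P(U=u_j,A=a\mid X=x)$. Therefore \eqref{eq:logit} is equivalent to
\begin{equation}\label{eq:T}
p_1(x)=e^{s(x)}\,Tp_0(x),\qquad T:=M\diag(e^{u_1},\dots,e^{u_k})M^{-1}.
\end{equation}

\begin{definition}
A random vector in $\R^k$ is decomposable if it lies almost surely in $L_1\cup L_2$ for some proper subspaces with $L_1\oplus L_2=\R^k$. Otherwise it is indecomposable.
\end{definition}

\begin{theorem}\label{thm:cat}
Suppose that Assumptions~\ref{a:unconf}--\ref{a:logit} hold in the categorical setting above.
\begin{itemize}
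\item[(a)] Let $p_0(X)$ be indecomposable. Then the matrices $S$ for which $Sp_0(X)p_1(X)^\top$ is almost surely symmetric are exactly the multiples of $T$. The columns of $M$ are identified as the eigenvectors of $T$, normalized to sum to one, and
\begin{equation}\label{eq:tau}
\tau(x,w)=\frac{\big[(I+T_x^{-1})\,y_1(x)-(I+T_x)\,y_0(x)\big]_w}{[p_0(x)+p_1(x)]_w},
\qquad T_x:=\frac{\mathbf 1^\top p_1(x)}{\mathbf 1^\top Tp_0(x)}\,T .
\end{equation}
\item[(b)] Let $p_0(X)$ be decomposable. If $M$ has positive entries and the probabilities $P(U=u_j\mid Y,A,X)$ are bounded away from zero, then $M$ is not identified, even locally.
\end{itemize}
\end{theorem}

\begin{remark}
The criterion involves only the observed law and allows discrete covariates. It holds with $k+1$ covariate strata if any $k$ of the vectors $p_0(x)$ are linearly independent, and it never holds with $k$ or fewer strata. The simulation design of \citet{liu2026} satisfies \eqref{eq:logit}, but there $k=5$ and $p_0(X)$ takes only two values.
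\end{remark}

\section{Treatment Policy Design}\label{sec:policy}

\subsection{General Confounders}

Theorem~\ref{thm:main} implies that the optimal regime can be learned uniformly over compact models. Let $C_1,C_2,\dots$ be a countable algebra that generates the events determined by $(X,W,A,Y)$. Put $\Delta(P,Q):=\sum_j2^{-j}|P(C_j)-Q(C_j)|$, and let $\mathbb P_n$ be the empirical law.

\begin{proposition}\label{prop:consistent}
Let $\mathcal P$ be a set of laws of $(U,X,W,A,Y^{(0)},Y^{(1)})$ that is compact in total variation. Suppose that each member satisfies Assumptions~\ref{a:unconf}--\ref{a:var} and $|Y^{(a)}|\le1$. Choose $\hat P$ from a countable dense subset of $\mathcal P$ so as to minimize $\Delta(\cdot,\mathbb P_n)$ to within $1/n$, and let $\hat d$ be the optimal regime under $\hat P$. Then $\sup_{P\in\mathcal P}\E_P[\Reg(\hat d)]\to0$.
\end{proposition}

\subsection{Categorical Confounders}

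In the setting of Section~\ref{sec:cat}, the regime can be computed from one singular value decomposition. Split the sample into halves $I_1$ and $I_2$.
\begin{enumerate}
\item On $I_1$, fit regression estimates $\hat p_a$ and $\hat y_a$ for $a=0,1$.
\item For $1\le j,l\le k$, compute the $k\times k$ matrix
\[
\hat H_{jl}:=-\frac1{|I_2|}\sum_{i\in I_2}\hat p_{0j}(X_i)\,\hat p_{1l}(X_i)\,\{J_{0i}-\hat p_0(X_i)\}\{J_{1i}-\hat p_1(X_i)\}^\top .
\]
\item Let $\hat T$ minimize $\sum_{j,l}\|S\hat H_{jl}-\hat H_{jl}^\top S^\top\|_F^2$ over $\|S\|_F=1$, where $\|\cdot\|_F$ is the Frobenius norm.
\item Substitute $(\hat T,\hat p_a,\hat y_a)$ into \eqref{eq:tau} to obtain $\hat\tau$, with $\hat\tau:=0$ where the formula is undefined. Set $\hat d:=\mathbf 1\{\hat\tau>0\}$.
\end{enumerate}
Step 2 is the usual residual-product estimator of an expected conditional covariance \citep{robins2008}. Formula \eqref{eq:tau} does not depend on the scale or sign of $T$.

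\begin{theorem}\label{thm:rate}
Suppose that the conditions of Theorem~\ref{thm:cat}(a) hold and that $P(A=a\mid X)$ and $P(W=w\mid X)$ are bounded away from zero. Suppose that $\hat p_a$ and $\hat y_a$ have uniform error $O_P(r_n)$, where $r_n\to0$. Then, for a suitable choice of sign,
\[
\big\|\hat T\mp T/\|T\|_F\big\|_F=O_P(n^{-1/2}+r_n^2),\qquad
\|\hat\tau-\tau\|_\infty=O_P(n^{-1/2}+r_n).
\]
If in addition $P(0<|\tau(X,W)|\le t)\le ct^\alpha$ for all $t>0$, then $\Reg(\hat d)=O_P\big((n^{-1/2}+r_n)^{1+\alpha}\big)$.
\end{theorem}

The eigenvalues of $T$ are simple, so its eigenvectors are estimated at the same rate as $T$. Hence $M$ is estimated at rate $n^{-1/2}$ whenever $r_n=O(n^{-1/4})$. The last condition is the margin condition of \citet{audibert2007}. For $r_n\ge n^{-1/2}$, the regret bound has the same order as the plug-in bound with a known mechanism.

\section{Conclusion}\label{sec:conc}

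Under logistic treatment assignment, one complete measurement of a confounder and two kinds of covariate variation identify the measurement mechanism and the optimal treatment policy. No parametric model is needed for the confounder, the error, or the outcome. For categorical confounders, identification reduces to a linear system and permits root-$n$ estimation of the mechanism.

The results have two main limitations. First, for a continuous confounder we prove consistency but no rate. The proof uses analytic continuation, so rates may be slow. Second, the logistic link is a substantive assumption. The probit example suggests that estimates will be sensitive to it when the confounder and the error are close to normal. Bounds and sensitivity analyses remain useful in such settings.

\appendix
\section{Proofs}\label{app:proofs}

Let $\HH:=\{z:\im z>0\}$ and $\Omega:=\mathbb C\setminus[0,\infty)$. We use three classical facts.
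\begin{itemize}
\item[(F1)] Let $F\subset\HH$ be relatively closed. If $F$ is polar, then $\HH\setminus F$ is dense in $\HH$, and every bounded holomorphic function on $\HH\setminus F$ extends holomorphically to $\HH$ \citep[Section 3.6]{ransford1995}. If $F$ is not polar, then Brownian motion started in $\HH\setminus F$ hits $F$ before leaving $\HH$ with positive probability \citep{doob1984}.
\item[(F2)] A conformal bijection between two planar domains maps Brownian motion, run until it leaves the first, to a time change of Brownian motion run until it leaves the second \citep[Section 7.2]{morters2010}.
\item[(F3)] Let $\mu$ be a positive measure on $\R$ with $\int(1+v^2)^{-1}\mu(dv)<\infty$, and let $f$ be the density of its absolutely continuous part. Let a Brownian motion leave $\HH$ at the point $\xi$. Then, almost surely, $\int\im z\,|v-z|^{-2}\mu(dv)\to\pi f(\xi)$ as $z$ approaches $\xi$ along the path \citep{doob1957,doob1984}.
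\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Objects of the second model carry tildes. We work with $V=e^U$ and $\wt V=e^{\wt U}$, whose laws are $P_V$ and $P_{\wt V}$. Fix a countable algebra $\mathcal C$ that generates the Borel sets of $\mathcal W$.

\medskip\noindent\emph{Step 1: Choice of strata.}
Let $\nu_x$ be the law of $V$ given $X=x$, and let $Q_r$ be the law of $W$ given $R=r$. There is a set $\mathcal X_0$ of probability one on which $\nu_x$ is equivalent to $P_V$, $\wt\nu_x$ is equivalent to $P_{\wt V}$, $K\nu_x=\wt K\wt\nu_x=Q_{\rho(x)}$, and
\[
\int K(\cdot\mid v)\frac{v}{v+e^{-s(x)}}\,\nu_x(dv)=P(W\in\cdot,A=1\mid X=x)=\int\wt K(\cdot\mid v)\frac{v}{v+e^{-\wt s(x)}}\,\wt\nu_x(dv).
\]
By completeness, $\nu_x$ and $\wt\nu_x$ are constant on $\mathcal X_r:=\mathcal X_0\cap\rho^{-1}(r)$. Call their values $\nu_r$ and $\wt\nu_r$.

For almost every $r$, the law of $X$ given $R=r$ is carried by $\mathcal X_r$, and by Assumption~\ref{a:var}(3) the function $P(A=1\mid X=x)$ takes uncountably many values on $\mathcal X_r$. By Assumption~\ref{a:var}(2), there is an uncountable set $\mathcal R$ of such $r$ with pairwise distinct $Q_r$. The measures $\nu_r$, $r\in\mathcal R$, are then pairwise distinct, and so are the measures $\wt\nu_r$. Fix $r\in\mathcal R$ until Step 5.

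\medskip\noindent\emph{Step 2: The two curves share an arc.}
Define $G_r$ on $\Omega$ by \eqref{eq:G}. Since $v/(v-z)$ is bounded in $v>0$, locally uniformly in $z\in\Omega$, the map $G_r$ is holomorphic with values in the complex measures on $\mathcal W$. By completeness, $G_r$ is injective and its derivative vanishes nowhere.

Let $g_r(z):=G_r(z)(\mathcal W)$. For every Borel set $C$,
\begin{equation}\label{eq:imG}
\im G_r(z)(C)=\int\frac{\im z}{|v-z|^2}\,K(C\mid v)\,v\,\nu_r(dv).
\end{equation}
Hence $\im g_r(z)$ has the sign of $\im z$. On $(-\infty,0)$, the function $g_r$ has positive derivative and increases from $0$ to $1$. The same statements hold for $\wt G_r$ and $\wt g_r$. Thus $\varphi:=\wt g_r^{-1}\circ g_r$ is an increasing real-analytic bijection of $(-\infty,0)$.

For $x\in\mathcal X_r$ we have $G_r(-e^{-s(x)})=\wt G_r(-e^{-\wt s(x)})$. Taking total masses gives $-e^{-\wt s(x)}=\varphi(-e^{-s(x)})$. Therefore $G_r=\wt G_r\circ\varphi$ at uncountably many points of $(-\infty,0)$. By analyticity, the identity holds on all of $(-\infty,0)$, and in a complex neighborhood of each of its points.

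\medskip\noindent\emph{Step 3: The maximal common part.}
Let $O$ be the set of $z\in\Omega$ near which $G_r=\wt G_r\circ\psi$ for some holomorphic $\psi$ with values in $\Omega$. Define $\wt O$ by exchanging the models. Both sets are open and contain $(-\infty,0)$. Since $\wt G_r$ is injective, the local maps $\psi$ agree and extend $\varphi$ to a holomorphic map on $O$. Since $G_r$ is injective, so is this map, and it is a conformal bijection from $O$ onto $\wt O$. The identity $g_r=\wt g_r\circ\varphi$ shows that $\varphi$ preserves the sign of the imaginary part. It therefore maps the nonempty open set $D_r:=O\cap\HH$ onto $\wt D_r:=\wt O\cap\HH$.

We claim that
\begin{equation}\label{eq:closed}
z_j\in D_r,\quad z_j\to z\in\HH,\quad\varphi(z_j)\to\zeta\in\HH\qquad\Longrightarrow\qquad z\in D_r .
\end{equation}
We may assume that $z_j\ne z$ for all $j$. By continuity, $G_r(z)=\wt G_r(\zeta)$. Choose a Borel set $C$ with $\wt G_r'(\zeta)(C)\ne0$. The scalar function $\wt G_r(\cdot)(C)$ is invertible near $\zeta$. Compose its local inverse with $G_r(\cdot)(C)$ to obtain a holomorphic map $\psi$ near $z$. For large $j$ we have $\psi(z_j)=\varphi(z_j)$, so $G_r-\wt G_r\circ\psi$ vanishes at $z_j$. By the identity theorem it vanishes near $z$, which proves \eqref{eq:closed}.

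\medskip\noindent\emph{Step 4: If $D_r\ne\HH$, then $\wt K$ is a mixture of $K$ on a set of positive measure.}
For $z\in\HH$, let $\omega_{r,z}$ be the probability measure proportional to $v\,|v-z|^{-2}\nu_r(dv)$. By \eqref{eq:imG},
\[
K\omega_{r,z}=\frac{\im G_r(z)}{\im g_r(z)} .
\]
Define
\[
E_r:=\big\{v>0:\ \wt K(\cdot\mid v)=K\omega_{r,z}\text{ for some }z\in\HH\big\}.
\]
This set is Borel, because the continuous map $z\mapsto(K\omega_{r,z}(C))_{C\in\mathcal C}$ has $\sigma$-compact image. Let $m$ be the absolutely continuous part of $P_{\wt V}$ with respect to Lebesgue measure. Note that $m$ does not depend on $r$. We show that
\begin{equation}\label{eq:positive}
D_r\ne\HH\qquad\Longrightarrow\qquad m(E_r)>0 .
\end{equation}

Suppose that $D_r\ne\HH$. If $\HH\setminus D_r$ were polar, then (F1) would extend the bounded function $(\varphi-i)/(\varphi+i)$ from $D_r$ to $\HH$. By the maximum principle, the extension has modulus less than one. So $\varphi$ would extend to a holomorphic map $\HH\to\HH$, with $G_r=\wt G_r\circ\varphi$ by continuity. This would give $D_r=\HH$. Hence $\HH\setminus D_r$ is not polar.

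Start a Brownian motion $B$ in $D_r$, and let $\sigma$ be its exit time from $D_r$. By (F1), the event $\mathcal E:=\{B_\sigma\in\HH\}$ has positive probability. Apply (F2) to the component of $D_r$ that contains $B_0$. The path $\varphi(B_t)$, $t<\sigma$, is a time change of a Brownian motion $\wt B$, run until it leaves $\wt D_r$. This exit time is finite because $\wt D_r\subset\HH$. Continue $\wt B$ until it leaves $\HH$, at a point $\xi$. The law of $\xi$ is a Cauchy distribution. On $\mathcal E$ we have $B_\sigma\in\HH\setminus D_r$, so \eqref{eq:closed} shows that the limit of $\varphi(B_t)$ as $t\uparrow\sigma$ is not in $\HH$. Thus, on $\mathcal E$, the path $\wt B$ leaves $\wt D_r$ and $\HH$ at the same time.

Let $f$ be the density of the absolutely continuous part of $\wt\nu_r$, set to zero on $(-\infty,0]$. Let $t\uparrow\sigma$ in the identity $\im G_r(B_t)=\im\wt G_r(\varphi(B_t))$. We use continuity on the left, and \eqref{eq:imG} with (F3) on the right. Almost surely on $\mathcal E$, this gives
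\[
\im g_r(B_\sigma)=\pi\,\xi f(\xi),\qquad
\im G_r(B_\sigma)(C)=\pi\,\xi f(\xi)\,\wt K(C\mid\xi)\quad\text{for all }C\in\mathcal C .
\]
Since $\im g_r(B_\sigma)>0$, we have $\xi>0$ and $f(\xi)>0$. Dividing the two identities gives $\wt K(\cdot\mid\xi)=K\omega_{r,B_\sigma}$. So $\xi\in E_r\cap\{f>0\}$ with positive probability, and this set has positive Lebesgue measure. Hence $\int_{E_r}f(v)\,dv>0$. Since $\wt\nu_r\ll P_{\wt V}$, the measure $f(v)\,dv$ is absolutely continuous with respect to $m$. This proves \eqref{eq:positive}.

\medskip\noindent\emph{Step 5: Only countably many strata have $D_r\ne\HH$.}
Completeness of $\wt K$ has the following consequence.
\begin{itemize}
\item[($*$)] If $E$ is Borel and the measures $\wt K(\cdot\mid v)$, $v\in E$, lie in a space of finite dimension $N$, then $m(E)=0$.
\end{itemize}
Otherwise, since $m$ has no atoms, we could split $E$ into $N+1$ sets of positive $m$-measure. The restrictions of $m$ to these sets would be linearly independent, while their images under $\wt K$ would be linearly dependent.

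If $P_V$ has finite support, then all the measures $K\omega_{r,z}$ lie in one finite-dimensional space. By ($*$) and \eqref{eq:positive}, $D_r=\HH$ for every $r\in\mathcal R$.

Suppose next that $P_V$ has infinite support, and take distinct $r,r'\in\mathcal R$. If $K\omega_{r,z}=K\omega_{r',z'}$, then $\omega_{r,z}=\omega_{r',z'}$ by completeness. Hence, for a constant $c>0$,
\[
\frac{d\nu_{r'}}{d\nu_r}(v)=c\,\frac{|v-z'|^2}{|v-z|^2}\qquad P_V\text{-almost everywhere}.
\]
Here $z\ne z'$, because $\nu_r$ and $\nu_{r'}$ are distinct probability measures. If also $K\omega_{r,\zeta}=K\omega_{r',\zeta'}$, then for some $c'>0$,
\[
c\,|v-z'|^2\,|v-\zeta|^2=c'\,|v-\zeta'|^2\,|v-z|^2
\]
for infinitely many real $v$. The two sides are therefore equal as polynomials. Comparing their roots in $\HH$ gives $\{z',\zeta\}=\{\zeta',z\}$, and so $\zeta=z$. Thus the families $\{K\omega_{r,z}\}_{z\in\HH}$ and $\{K\omega_{r',z}\}_{z\in\HH}$ have at most one member in common. By ($*$), $m(E_r\cap E_{r'})=0$.

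A finite measure admits only countably many sets of positive measure whose pairwise intersections are null. By \eqref{eq:positive}, $D_r=\HH$ for all but countably many $r\in\mathcal R$. Exchanging the models gives the same conclusion for $\wt D_r$.

\medskip\noindent\emph{Step 6: Conclusion.}
Since $\mathcal R$ is uncountable, some $r\in\mathcal R$ has $D_r=\wt D_r=\HH$. Then $\varphi$ is a conformal automorphism of $\HH$, hence a real M\"obius map. By continuity on $O$, this map restricts to an increasing bijection of $(-\infty,0)$. It therefore fixes $0$ and $\infty$, so $\varphi(z)=e^{\lambda}z$ for some real $\lambda$.

Replace $\wt U$ with $\wt U-\lambda$ and $\wt s$ with $\wt s+\lambda$. Then $G_r=\wt G_r$. Uniqueness of the Stieltjes transform gives
\[
K(C\mid v)\,v\,\nu_r(dv)=\wt K(C\mid v)\,v\,\wt\nu_r(dv)\qquad\text{for all }C\in\mathcal C .
\]
Hence $\nu_r=\wt\nu_r$ and $K=\wt K$ almost everywhere with respect to $\nu_r$. By Assumption~\ref{a:support}, both $P_V$ and $P_{\wt V}$ are equivalent to $\nu_r$.

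Let $F$ be any event determined by $(X,A,Y)$. Assumption~\ref{a:nondiff} and consistency give
\[
K\big[P(V\in\cdot,F)\big]=P(W\in\cdot,F)=K\big[\wt P(\wt V\in\cdot,F)\big].
\]
By completeness, the two measures in brackets agree. So the two laws of $(U,X,A,Y)$ agree, and since $K=\wt K$, so do the laws of $(U,X,W,A,Y)$. Finally, \eqref{eq:logit} implies positivity, and Assumptions~\ref{a:unconf} and \ref{a:nondiff} give
\[
P(Y^{(a)}\in dy,\,X\in dx,\,W\in dw)=\int P(dy\mid A=a,U=u,X=x)\,K(dw\mid u)\,P(du,dx),
\]
where the integral is over $u$. This determines $\tau$ and $d_{\rm opt}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
In each case we construct a model in which $P(A=1\mid W,X)$ also has the required form, with a multiple of $W$ in place of $U$. Treatment is drawn independently of $W$ given $(U,X)$. Below, $N_1$ and $N_2$ are independent standard normal noises.

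(a) Let $X=(X_1,X_2)$ be standard normal, $U=X_1+N_1$, $W=U+N_2$, and $P(A=1\mid U,X)=\Phi(X_2+U)$. Assumption~\ref{a:var} holds with $R=X_1$. Given $(W,X)$, the confounder is normal with mean $(W+X_1)/2$ and variance $1/2$. Hence
\[
P(A=1\mid W,X)=\Phi\big((2X_2+X_1+W)/\sqrt6\big).
\]

(b) Let $X$ be standard normal and $A$ an independent fair coin. Put $U=X+A+N_1$, $W=U+N_2$, and $R=X$. By Bayes' rule, the log-odds of treatment is $U-X-1/2$ given $(U,X)$, and $(W-X-1/2)/2$ given $(W,X)$.

In (a) and (b), completeness holds because Gaussian convolution is injective on finite signed measures.

(c) Let $X,W,Z$ be independent, where $X$ and $W$ are standard normal and $Z$ has density $1/(\pi\cosh z)$. Put $U=2(W+Z)$ and $P(A=1\mid U,X)=\expit(X+U)$, and let $R$ be constant. A standard logistic variable $L$ has characteristic function $\pi t/\sinh(\pi t)$, and $Z$ has characteristic function $1/\cosh(\pi t/2)$. So $L/2-Z$ is standard logistic when $L$ is independent of $Z$. It follows that $P(A=1\mid W,X)=\expit(X/2+W)$.

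To check completeness, suppose that $f(U)$ is integrable and $\E[f(U)\mid W]=0$. Then
\[
\int\frac{f(2y)\,e^y}{e^{2y}+e^{2w}}\,dy=0
\]
for almost every $w$, and the integral converges absolutely. As a function of $e^{2w}$, this is a Stieltjes transform in the variable $e^{2y}$. Hence $f=0$ almost everywhere.

In all three cases, set $Y^{(a)}=\expit(U)-\delta a$ with $\delta>0$. Then $\tau=-\delta$, and the optimal regime treats nobody. For the second model, let $\wt U$ be the multiple of $W$ found above, and draw $\wt Y^{(a)}$ from the law of $Y$ given $(A=a,X,W)$, independently of $A$ given $(X,W)$. This model has the same observed law and satisfies the same assumptions. Its CATE is
\[
\E[\expit(U)\mid A=1,X,W]-\E[\expit(U)\mid A=0,X,W]-\delta .
\]
The difference of expectations is positive, because the propensity is strictly increasing in $U$ and $U$ is nondegenerate given $(X,W)$. For small $\delta$, this CATE is therefore positive with probability at least $1-\epsilon$.
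\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bridge}]
Write $V=e^{\gamma}$ and $\langle f\rangle:=\E[f\mid A=0,X]$. By \eqref{eq:logitgen}, the law of $U$ given $(A=1,X)$ has density $V/\langle V\rangle$ with respect to its law given $(A=0,X)$. By Assumption~\ref{a:nondiff}, equation \eqref{eq:bridge} is thus equivalent to
\[
\langle\bar q_1\rangle\langle V\rangle=\langle V\bar h\rangle\langle\bar q_0\rangle .
\]
This holds if $\bar q_0=\lambda V$ and $\bar q_1=\lambda V\bar h$. Conversely, it says that the symmetrization of $\bar q_1\otimes V-V\bar h\otimes\bar q_0$ has conditional mean zero. By Assumptions~\ref{a:pair} and \ref{a:support}, this symmetrization vanishes $P_U\otimes P_U$-almost everywhere.

Expand the four functions in a basis of their span modulo null sets, and regard the basis elements as indeterminates. Tensor products of basis elements are linearly independent, so $\bar q_1\cdot V=(V\bar h)\cdot\bar q_0$ holds as an identity between products of linear forms. The forms $V$ and $V\bar h$ are not proportional. Unique factorization gives $\bar q_0=\lambda V$ and $\bar q_1=\lambda V\bar h$.

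Let $\mu_0:=\E[Y^{(0)}\mid U,X]$. By Assumptions~\ref{a:unconf} and \ref{a:nondiff}, both sides of \eqref{eq:bridgeid} equal $\langle V\bar h\mu_0\rangle/\langle V\rangle$ when $\lambda\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cat}]
(a) Since $p_1(X)\ne0$, the matrix $Sp_0(X)p_1(X)^\top$ is symmetric exactly when $Sp_0(X)$ is a multiple of $p_1(X)$. By \eqref{eq:T}, this means that $p_0(X)$ is a real eigenvector of $T^{-1}S$. Suppose that this holds almost surely and that $T^{-1}S$ is not scalar. Let $L_1$ be one real eigenspace, and let $L_2$ be a complement of $L_1$ that contains the other real eigenspaces. Then $p_0(X)\in L_1\cup L_2$ almost surely, a contradiction. So the solutions are the multiples of $T$.

Any competing model has at most $k$ latent values by completeness, and at least $k$ because $p_0(X)$ lies in no proper subspace. Its matrix in \eqref{eq:T} is therefore a multiple of $T$. The eigenvalues of $T$ are distinct, so its eigenvectors determine the columns of $M$.

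By \eqref{eq:T}, $T_x=e^{s(x)}T$. The vector $M^{-1}\E[Y^{(a)}J_{a'}\mid X=x]$ has entries
\[
P(U=u_j,A=a'\mid X=x)\;\E[Y^{(a)}\mid U=u_j,X=x].
\]
Hence $\E[Y^{(0)}J_1\mid X=x]=T_xy_0(x)$ and $\E[Y^{(1)}J_0\mid X=x]=T_x^{-1}y_1(x)$, which gives \eqref{eq:tau}.

(b) Let $\Pi$ be the projection onto $L_1$ along $L_2$, and put $T_t:=T(I+t\Pi)$. For small $t$, we have $p_1(X)=c_t(X)\,T_tp_0(X)$ with $c_t(X)>0$. Also $T_t=M_t\Gamma_tM_t^{-1}$, where $\Gamma_t$ is diagonal with distinct positive entries, $M_t$ is positive and column-stochastic, and $M_t\to M$ as $t\to0$.

We now use the construction in the local non-identification theorem of \citet{liu2026}. Let $b(Y,A,X)$ be the vector of probabilities $P(U=u_j\mid Y,A,X)$. For small $t$, the vector $M_t^{-1}Mb$ is positive and sums to one. Draw a new latent class from it, and draw $W$ from that class using $M_t$. The observed law is unchanged. The joint probabilities of the class and of $A=a$ given $X$ are $M_t^{-1}p_a(X)$, and
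\[
M_t^{-1}p_1(X)=c_t(X)\,\Gamma_tM_t^{-1}p_0(X).
\]
So \eqref{eq:logit} holds when the classes are labeled by the logarithms of the diagonal entries of $\Gamma_t$. Given the class and $X$, draw each potential outcome from the corresponding conditional law of $Y$, independently of $(A,W)$. This gives a model that satisfies Assumptions~\ref{a:unconf}--\ref{a:logit} and has the same observed law.

If $M_t$ were a column permutation of $M$ for some $t\ne0$, then $\Pi$ would commute with $T$. Each of $L_1$ and $L_2$ would then be spanned by a proper subset of the columns of $M$. This is impossible, because all entries of $M^{-1}p_0(X)$ are positive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:consistent}]
Let $\Lambda(P,Q):=\sup_d|\E_P[Y^{(d)}]-\E_Q[Y^{(d)}]|$. Both $\Lambda$ and $\Delta$ are continuous on the compact set $\mathcal P\times\mathcal P$. By Theorem~\ref{thm:main}, $\Delta=0$ implies $\Lambda=0$. So for each $\epsilon>0$ there is a $\delta>0$ such that $\Delta<\delta$ implies $\Lambda<\epsilon$. We have $\Delta(\hat P,P)\le2\Delta(\mathbb P_n,P)+1/n$ and $\E_P\Delta(\mathbb P_n,P)\le n^{-1/2}$. Also $\Reg(\hat d)\le\min\{2,2\Lambda(\hat P,P)\}$. Markov's inequality gives $\E_P[\Reg(\hat d)]\le2\epsilon+6/(\delta\sqrt n)$ for every $P\in\mathcal P$.
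\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Rescale $T$ so that $\|T\|_F=1$. Let $H_{jl}:=\E[p_{0j}p_{1l}\,p_0p_1^\top]$, with all functions evaluated at $X$. Define the linear map $\mathcal L(S):=(SH_{jl}-H_{jl}^\top S^\top)_{j,l}$, and define $\hat{\mathcal L}$ in the same way from the matrices $\hat H_{jl}$.

Each entry of $Sp_0p_1^\top-p_1p_0^\top S^\top$ is a linear combination of the functions $p_{0j}p_{1l}$. If $\mathcal L(S)=0$, then each entry is also orthogonal to all these functions, so it vanishes almost surely. By Theorem~\ref{thm:cat}(a), the kernel of $\mathcal L$ is spanned by $T$. Hence there is a $\kappa>0$ such that $\|\mathcal L(S)\|\ge\kappa\|S\|_F$ for all $S$ orthogonal to $T$.

Since $J_0J_1^\top=0$, conditionally on $I_1$ we have
\[
-\E\big[(J_0-\hat p_0)(J_1-\hat p_1)^\top\mid X\big]=p_0p_1^\top-(p_0-\hat p_0)(p_1-\hat p_1)^\top .
\]
The summands of $\hat H_{jl}$ are bounded with probability tending to one. Chebyshev's inequality therefore gives
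\[
\hat H_{jl}=\E\big[\hat p_{0j}\hat p_{1l}\,p_0p_1^\top\mid I_1\big]+O_P(n^{-1/2}+r_n^2).
\]
Thus $\hat{\mathcal L}\to\mathcal L$ in probability. Since $Tp_0p_1^\top$ is symmetric, it also follows that $\hat{\mathcal L}(T)=O_P(n^{-1/2}+r_n^2)$.

Write $\hat T=aT+S$ with $S$ orthogonal to $T$ and $|a|\le1$. By the definition of $\hat T$,
\[
(\kappa-o_P(1))\,\|S\|_F\le\|\hat{\mathcal L}(S)\|\le\|\hat{\mathcal L}(\hat T)\|+\|\hat{\mathcal L}(T)\|\le2\|\hat{\mathcal L}(T)\| .
\]
Together with $a^2+\|S\|_F^2=1$, this proves the rate for $\hat T$.

The quantities $\mathbf 1^\top p_1(x)$ and $[p_0(x)+p_1(x)]_w$ are bounded away from zero. So is $\mathbf 1^\top Tp_0(x)$, which is at least the smallest eigenvalue of $T$ times $P(A=0\mid X=x)$. The right side of \eqref{eq:tau} is therefore Lipschitz in its arguments near their true values, uniformly in $(x,w)$. This proves the rate for $\hat\tau$.

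Finally, let $\epsilon_n:=\|\hat\tau-\tau\|_\infty$. The regimes $\hat d$ and $d_{\rm opt}$ can differ only where $|\tau|\le\epsilon_n$. Hence
\[
\Reg(\hat d)=\E\big[|\tau(X,W)|\,\mathbf 1\{\hat d\ne d_{\rm opt}\}\big]\le c\,\epsilon_n^{1+\alpha},
\]
where the expectation is over a new unit.
\end{proof}

\end{document}
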